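\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\vl}{\operatorname{vl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\head}[1]{\vspace{3mm}\noindent{\bf #1}}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\bf Hereditary discrepancy and the best Gaussian approximation of a regression process\\[1mm] with incomplete data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Uniform inference for a regression curve is commonly based on coupling a weighted sum of the responses with a Gaussian process. We study the best accuracy of such a coupling, in the supremum norm, when responses are missing at random and the selection probability is unrestricted. For every design, every system of weights and every bounded nondegenerate error distribution, the smallest coupling error under the least favorable pattern of missing responses equals the hereditary discrepancy of the weights, up to powers of $\log n$. The lower bound holds for every non-normal error distribution with finite variance. For random designs we find the best polynomial rate that is valid uniformly over all distributions, for every countable, uniformly bounded class of weight functions. If the symmetric convex hull of the class has uniform entropy exponent $r<2$, and the responses have a bounded moment of order $q>2$, then the best exponent is $\min(1/r-1/2,\,1/2-1/q)$. If $r\ge2$, there is no uniform polynomial rate. The powers of $\log n$ in our bounds are not claimed to be optimal.
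\end{abstract}

\section{Introduction}
Confidence bands and global tests for a regression curve require an approximation to the law of an entire estimated curve. The usual route is to place the estimator and a Gaussian process on one probability space so that their paths are uniformly close. Bickel and Rosenblatt (1973) took this route for densities, and Johnston (1982), Liero (1982) and H\"ardle (1989) took it for regression. The sharpest classical tools are the couplings of Koml\'os et al. (1975) on the line and Tusn\'ady (1977) in the plane. Dudley and Philipp (1983) treated general classes of functions. Massart (1989), Koltchinskii (1994) and Rio (1994) obtained faster rates under regularity conditions on the class and the distribution. For classes with uniform covering numbers $O(\epsilon^{-\nu})$, Berthet and Mason (2006) obtained the rate $n^{-1/(2+5\nu)}$, up to logarithms, under every distribution. Cattaneo and Yu (2024) obtained the rate $(nh^d)^{-1/(d+2)}$, again up to logarithms, for kernel regression with $d$ covariates and bandwidth $h$, and Cattaneo et al. (2026) derived further upper bounds from higher-order Yurinskii couplings. Lower bounds are known in particular cases. B\'artfai (1966) gave one for partial sums of non-normal variables, and Beck (1985) used the theory of irregularities of distribution to obtain the bound $n^{-1/(2d)}$ for balls in $\R^d$.

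\vspace{3mm}\noindent
This paper starts from a difficulty that arises when the data are incomplete. Let $(X_i,Y_i,\Delta_i)$, $i=1,\dots,n$, be independent and identically distributed (iid) copies of $(X,Y,\Delta)$, where $Y$ is observed if $\Delta=1$ and missing if $\Delta=0$. Suppose that $Y$ is missing at random, that is,
\begin{equation}\label{MAR}
P\{\Delta=1|X,Y\}=P\{\Delta=1|X\}=:p(X),
\end{equation}
and write $m(x)$ and $\sigma_0^2(x)$ for the conditional mean and variance of $Y$ given $X=x$. Al-Sharadqah and Mojirsheibani (2018) constructed bands for $m$ when $X$ is a scalar and $p$, $\sigma_0^2$ and the density of $X$ are unknown but smooth. The classical theory requires a smooth joint density, whereas their weighted response $\Delta Y/p(X)$ has an atom at zero. They therefore added artificial continuous noise to it. In their simulations this noise had no visible effect. This suggests a question: if the law of the response is not what limits the Gaussian approximation, what does?

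\vspace{3mm}\noindent
The missing responses point to the answer. Given the covariates, the random part of the numerator of a kernel estimator is
\begin{equation}\label{ZS}
Z_S=\sum_{i\in S}\xi_i\,v_i,\qquad S=\{i:\Delta_i=1\},\qquad \xi_i=Y_i-m(X_i),
\end{equation}
where $v_i$ is the function $x\mapsto K((x-X_i)/h)$. If $p$ is unrestricted, then any subset $S$ can occur. A standard combinatorial quantity is also defined by a worst case over subsets, namely the {\it hereditary discrepancy}
\begin{equation}\label{HD}
\hd(v_1,\dots,v_n)=\max_{S\subset\{1,\dots,n\}}\ \min_{e_i=\pm1}\ \Big\|\sum_{i\in S}e_iv_i\Big\|,
\end{equation}
where $\|\cdot\|$ is the supremum norm. We show that, for bounded errors, (\ref{HD}) is the worst-case error of the best Gaussian approximation of (\ref{ZS}), up to logarithmic factors. This holds for arbitrary bounded functions $v_i$, with no condition on smoothness, dimension or entropy.

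\vspace{3mm}\noindent
Several earlier ideas enter the proofs. The geometry of (\ref{HD}) is supplied by a theorem of Dadush et al. (2018). The coupling uses the martingale construction of Eldan et al. (2020), whose error we estimate in operator norm, and a Gaussian comparison argument of Maurey; see Eldan and Lehec (2014). Repeated halving of a sample is a standard device in discrepancy theory (Matou\v{s}ek 1999), and Mendelson (2011) related discrepancy to shattering by convex hulls. We also note that Chernozhukov et al. (2014) approximate the supremum of a process without coupling its paths. Our lower bounds concern paths and place no limit on that approach.

\vspace{3mm}\noindent
Section 2 contains the results. Theorem \ref{T2} is the characterization for a given design, and Corollary \ref{C1} applies it to confidence bands. Theorem \ref{T3} treats random designs. Theorem \ref{T4} expresses the best distribution-free exponent, for any countable uniformly bounded class, through the entropy of its convex hull. We know of no earlier two-sided result for general classes. Section 3 gives examples, and the proofs are in the Appendix.

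\section{Main results}
\subsection{Preliminaries and background tools}
Put $\ell_n=2+\log n$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. We write $|w|$ for the Euclidean norm and $\gamma=(\gamma_1,\dots,\gamma_n)$ for a standard normal vector. Processes are indexed by a countable set $T$, such as the points with rational coordinates in a region of interest, and $\|z\|=\sup_{t\in T}|z(t)|$. For two processes $Z$ and $G$ define
\[
\W(Z,G)=\inf E\|Z-G\|,
\]
where the infimum is over all couplings of their laws.

\vspace{3mm}\noindent
For vectors $v=(v_1,\dots,v_n)$ in a normed space and nonempty $S\subset\{1,\dots,n\}$, put
\[
\mathcal B_S=\Big\{z\in\R^S:\Big\|\sum_{i\in S}z_iv_i\Big\|\le1\Big\},\qquad
\vl(v)=\max_{S}\ \vol(\mathcal B_S)^{-1/|S|}.
\]
The volume of $\mathcal B_S$ is finite exactly when the $v_i$, $i\in S$, are linearly independent. An infinite volume contributes zero to the maximum. The following result is due to Dadush et al. (2018).

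\begin{thm}\label{T1}
For any vectors $v_1,\dots,v_n$ in a real normed space,
\begin{equation}\label{VOL}
c\,\vl(v)\le\hd(v)\le C\ell_n\vl(v).
\end{equation}
Moreover, there are $w_1,\dots,w_n\in\R^n$ and a linear map $U$ from $\R^n$ to the span of the $v_i$ such that
\begin{equation}\label{FAC}
v_i=Uw_i,\qquad |w_i|\le1,\qquad E\|U\gamma\|\le C\ell_n^{5/2}\hd(v).
\end{equation}
\end{thm}

\noindent
We use the following assumptions.

\head{Assumption (A).} The errors $\xi_1,\dots,\xi_n$ are independent, with mean zero and variances $\sigma_i^2\ge0$, and $|\xi_i|\le B$ for a constant $B$.

\head{Assumption (A$'$).} The errors $\xi_1,\dots,\xi_n$ are iid, with mean zero and variance $\sigma_i^2=\sigma^2\in(0,\infty)$, and their distribution is not normal.

\head{Assumption (B).} $\F$ is a countable class of measurable functions from the covariate space to $[-1,1]$, and at least one of them is not identically zero.

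\subsection{The approximation for a given design}
Under (\ref{MAR}), the errors in (\ref{ZS}) are independent and centered given all the pairs $(X_i,\Delta_i)$. We therefore treat the $v_i$ and $S$ as fixed, and compare
\[
Z_S=\sum_{i\in S}\xi_iv_i\qquad\mbox{with}\qquad G_S=\sum_{i\in S}\sigma_i\gamma_iv_i .
\]

\begin{thm}\label{T2}
Let $v_1,\dots,v_n$ be any bounded functions on $T$.

\noindent
(i) Under assumption (A), for every $S$ there is a coupling with
\begin{equation}\label{UP}
\big(E\|Z_S-G_S\|^{\ell_n}\big)^{1/\ell_n}\le CB\,\ell_n^{5}\,\hd(v).
\end{equation}
(ii) Under assumption (A$'$), there is a set $S$ such that every coupling satisfies
\[
P\big\{\|Z_S-G_S\|\ge c_0\hd(v)/\ell_n\big\}\ge c_0,
\]
where $c_0>0$ depends only on the error distribution.
\end{thm}
In particular, for iid errors with any bounded, centered, nondegenerate distribution,
\begin{equation}\label{CHAR}
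c_0^2\,\ell_n^{-1}\hd(v)\ \le\ \max_S\W(Z_S,G_S)\ \le\ CB\,\ell_n^5\hd(v).
\end{equation}
By Markov's inequality, the coupling error in (\ref{UP}) exceeds $e$ times the right side with probability at most $1/n$.

\begin{rem}\label{R1}
The error distribution enters (\ref{CHAR}) only through the constants. Binary errors and bounded errors with a smooth density thus have the same worst-case rate, up to logarithms. Adding independent bounded noise with a fixed distribution to the observed responses does not change this rate. The maximum in (\ref{CHAR}) is over all patterns, so no positive lower bound on $p$ is imposed. A particular pattern may allow a smaller error.
\end{rem}

\noindent
We next apply the upper bound to confidence bands. Let $\widehat m_n(x)=\sum_{i\in S}a_i(x)Y_i$, $x\in T$, be a linear estimator based on the complete cases, and put $\overline m_n(x)=\sum_{i\in S}a_i(x)m(X_i)$. The weights $a_i$ and a scale function $s>0$ may depend on all the pairs $(X_j,\Delta_j)$. We assume that the functions $v_i=a_i/s$, $i\in S$, are bounded. Let $\widetilde m$ be a pilot function that is independent of the sample. Let $\widehat c$ be the $(1-\alpha)$-quantile, given the data and $\widetilde m$, of
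\[
\Big\|\sum_{i\in S}\gamma_i\{Y_i-\widetilde m(X_i)\}v_i\Big\|.
\]
Let $c^\circ(\cdot)$ be the conditional quantile function of $\|\sum_{i\in S}\gamma_i\widetilde\sigma_iv_i\|$, where $\widetilde\sigma_i^2=\sigma_0^2(X_i)+(m-\widetilde m)^2(X_i)$.

\begin{cor}\label{C1}
Suppose that (\ref{MAR}) holds, $|Y|\le1$, $|\widetilde m|\le1$ and $1/n<\alpha<1-1/n$. Put $\eta=C_1\ell_n^5\hd(v)$, where $C_1$ is a sufficiently large absolute constant. Then, given the pairs $(X_i,\Delta_i)$ and $\widetilde m$,
\[
P\big\{\overline m_n(x)\in\widehat m_n(x)\pm s(x)(\widehat c+2\eta)\mbox{ for all }x\in T\big\}\ge1-\alpha-3/n,
\]
and $\widehat c\le c^\circ(1-\alpha+1/n)+\eta$ with probability at least $1-1/n$.
\end{cor}
No condition is placed on $p$, on $\sigma_0^2$ or on the law of $X$. To obtain a band for $m$ itself, one adds a bound on the bias $|\overline m_n-m|$ to the half-width.

\subsection{The approximation for a random design}
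We now ask for a Gaussian process whose covariance does not depend on the sample. Let $(X_i,Y_i^*)$, $i\ge1$, be iid, where $Y^*$ is any real variable with a finite second moment. Examples are $\Delta Y$, $\Delta(Y-m(X))$ and $\Delta Y/p(X)$, with or without added noise. Put
\[
\alpha_n(\varphi)=\frac1{\sqrt n}\sum_{i=1}^n\big\{Y_i^*\varphi(X_i)-E[Y^*\varphi(X)]\big\},\qquad\varphi\in\F,
\]
and let $G$ be the centered Gaussian process with the same covariance. The choice $Y^*=1$ gives the ordinary empirical process.

\vspace{3mm}\noindent
For $2\le q\le\infty$, let $\mathcal R_{n,q}$ be the supremum of $\W(\alpha_n,G)$ over all laws of $(X,Y^*)$ with $E|Y^*|^q\le1$. For $q=\infty$ this condition means $|Y^*|\le1$. Write $v(x)=(\varphi(x))_{\varphi\in\F}$ and define
\[
D_k=\sup_{x_1,\dots,x_k}\hd\big(v(x_1),\dots,v(x_k)\big),\qquad
D_{n,q}=\max_{1\le k\le n}(n/k)^{1/q}D_k .
\]

\begin{thm}\label{T3}
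Suppose that assumption (B) holds. In the sums below, $N$ runs over $2n,4n,8n,\dots$.

\noindent
(i) For every law with $E(Y^*)^2<\infty$,
\begin{equation}\label{LAW}
\W(\alpha_n,G)\le C\sum_N\frac{\ell_N^5}{\sqrt N}\,E\hd\big(Y_1^*v(X_1),\dots,Y_N^*v(X_N)\big).
\end{equation}
(ii) For $2\le q\le\infty$,
\begin{equation}\label{TWO}
\frac{c\,D_{n,q}}{\ell_n\sqrt n}\ \le\ \mathcal R_{n,q}\ \le\ C\sum_N\frac{\ell_N^6D_{N,q}}{\sqrt N}.
\end{equation}
\end{thm}
If $D_{N,q}\le A(N/n)^\theta D_{n,q}$ for all $N\ge n$, with constants $A$ and $\theta<1/2$, then the two sides of (\ref{TWO}) differ by a factor $O(\ell_n^7)$. The exponent of the rate can be found without such a growth condition. Let $\mathsf N(\epsilon)$ be the supremum, over finitely supported probability measures $Q$, of the number of closed $L^2(Q)$ balls of radius $\epsilon$ needed to cover the convex hull of $\F\cup(-\F)$. Define
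\[
r=\inf\big\{s>0:\ \log\mathsf N(\epsilon)=O(\epsilon^{-s})\mbox{ as }\epsilon\to0\big\}\in[0,\infty],
\]
with the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{thm}\label{T4}
Suppose that assumption (B) holds and $2<q\le\infty$.

\noindent
(i) If $\log\mathsf N(\epsilon)\le A\epsilon^{-s}$ for all $\epsilon>0$, where $0<s<2$, then
\[
D_k\le C'\ell_k\,k^{(1-1/s)_+},\qquad
\mathcal R_{n,q}\le C'\ell_n^7\,n^{-\min(1/s-1/2,\ 1/2-1/q)},
\]
where $C'$ depends only on $A$, $s$ and $q$.

\noindent
(ii) If $r<2$, then
\begin{equation}\label{EXP}
\sup\big\{a:\ \mathcal R_{n,q}=O(n^{-a})\big\}=\min\Big(\frac1r-\frac12,\ \frac12-\frac1q\Big).
\end{equation}
If $r\ge2$, then $\mathcal R_{n,q}=O(n^{-a})$ for no $a>0$.

\noindent
(iii) Let $Y^*$ be independent of $X$ and have any fixed distribution with $0<E(Y^*)^2<\infty$. If $\W(\alpha_n,G)=O(n^{-a})$ for some $a>0$, uniformly over the laws of $X$, then $a\le1/r-1/2$.
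\end{thm}

\begin{rem}
Part (iii) covers the ordinary empirical process. It also covers responses that have been given a density by adding noise to every case, complete or not. The suprema in Theorems \ref{T3} and \ref{T4} include discrete laws of $X$, and such laws are used in the lower bounds. For one specific law, (\ref{LAW}) is only an upper bound.
\end{rem}

\section{Examples}
In this section $|Y^*|\le1$, and constants may depend on the class and on the dimension. A class is replaced by a countable subclass that is dense for pointwise convergence.

\head{Classes with polynomial covering numbers.} Suppose that the uniform $L^2$ covering numbers of $\F$ itself are $O(\epsilon^{-\nu})$. Then Theorem \ref{T4}(i) applies with $s=2\nu/(\nu+2)$, by Theorem 2.6.9 of van der Vaart and Wellner (1996). Under every distribution,
\[
\W(\alpha_n,G)\le C\ell_n^7\,n^{-1/\max(\nu,2)},
\]
which may be compared with the exponent $1/(2+5\nu)$ of Berthet and Mason (2006). For half-spaces in $\R^d$, $d\ge2$, one can take $\nu=2d$, and $D_n\ge cn^{1/2-1/(2d)}$; see Alexander (1990) and Matou\v{s}ek (1999). By (\ref{TWO}), $\mathcal R_{n,\infty}$ is then $n^{-1/(2d)}$ up to logarithms. So the exponent $1/\nu$ cannot be improved in general. It can be improved for particular classes: orthants have polylogarithmic discrepancy (Matou\v{s}ek 1999), so their exponent is $1/2$ in every dimension.

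\head{Convex classes.} For a H\"older ball of order $\beta$ on $[0,1]^d$ one has $r=d/\beta$. The best exponent is therefore $\min(1/2,\beta/d-1/2)$ when $\beta>d/2$.

Next consider the convex functions on $[0,1]^d$ that are bounded by 1 and have Lipschitz constant at most 1. Their symmetric convex hull contains a small $C^2$ ball, and it lies in the set of differences of two such functions. Hence $r=d/2$, by the entropy bound of Bronshtein (1976). The best exponent is $1/2$ for $d\le2$ and $1/6$ for $d=3$. There is no uniform polynomial rate for $d\ge4$.

\head{Kernel regression.} Let $X$ have a bounded density with bounded support in $\R^d$, and let $K$ be Lipschitz with compact support. Let $\F$ consist of the functions $K((x-\cdot)/h)$, where $h\le1$ and $nh^d\ge\ell_n$.

Divide $\R^d$ into cubes of side $h$. On one cube the class has covering numbers $O(\epsilon^{-d})$, uniformly in $h$. Thus $k$ points of the cube have hereditary discrepancy at most $C\ell_kk^\theta$, where $\theta=(1/2-1/d)_+$. Each function meets a bounded number of cubes, so signs can be chosen in each cube separately. For $N\ge n$, Bernstein's inequality shows that the largest number of the points $X_1,\dots,X_N$ in one cube has mean at most $CNh^d$. By (\ref{VOL}), the multipliers $Y_i^*$ cost at most a further factor $C\ell_N$. Hence the expectation in (\ref{LAW}) is at most $C\ell_N^2(Nh^d)^\theta$, and
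\[
\W\big(h^{-d/2}\alpha_n,\,h^{-d/2}G\big)\le C\ell_n^7\,(nh^d)^{-1/\max(d,2)} .
\]
This improves the exponent $1/(d+2)$ quoted in the Introduction. After rescaling, it applies to $Y^*=\Delta Y/p(X)-m(X)$ whenever $Y$ is bounded and $p$ is bounded away from zero. No artificial noise and no smoothness of $p$ or $\sigma_0^2$ are needed.

\section{Concluding remarks}
For bounded errors and an unrestricted selection probability, the worst-case error of the best Gaussian approximation is the hereditary discrepancy of the weights, up to logarithms. For random designs and countable uniformly bounded classes, the best distribution-free exponent is determined by the entropy of the convex hull and by the number of moments. Two questions are left open. One is the correct power of $\log n$, which we have not tried to optimize. The other is the best rate for a single prescribed distribution or pattern, for which we give only upper bounds.

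\section{Appendix: Proofs}
The argument is divided into eight steps. For a real random variable $\zeta$ write $[\zeta]_b=(E|\zeta|^b)^{1/b}$. For a linear map $U$, a fixed matrix $J$ and $b\ge1$ we have
\begin{equation}\label{GAU}
\big[\|UJ\gamma\|\big]_b\le\|J\|_\op\big[\|U\gamma\|\big]_b\le C\sqrt b\,\|J\|_\op\,E\|U\gamma\|.
\end{equation}
The first inequality follows from Jensen's inequality, because $J\gamma$ plus an independent centered normal vector has the law of $\|J\|_\op\gamma$. The second is the equivalence of Gaussian moments (Ledoux and Talagrand 1991, Corollary 3.2). Lists of vectors or matrices are padded with zeros when necessary.

\head{STEP 1.} Let $A_1,\dots,A_n$ be independent positive semidefinite $n\times n$ matrices with $\|A_i\|_\op\le1$. Put $A=\sum_iA_i$ and $\bar A=EA$. Then, for $b\ge\ell_n$,
\begin{equation}\label{ROOT}
\big[\|A^{1/2}-\bar A^{1/2}\|_\op\big]_b\le C\sqrt b\,\ell_n .
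\end{equation}
To see this, fix $s>0$ and put
\[
\widetilde A_i=(\bar A+s)^{-1/2}A_i(\bar A+s)^{-1/2},\qquad R_s=\sum_i(\widetilde A_i-E\widetilde A_i).
\]
Each summand of $R_s$ has norm at most $1/s$, and $\sum_iE\widetilde A_i^2\preceq s^{-1}\sum_iE\widetilde A_i\preceq s^{-1}I$. The matrix Bernstein inequality (Tropp 2012, Theorem 1.4) gives
\[
P\{\|R_s\|_\op>x\}\le2n\exp(-3sx^2/8),\qquad0<x\le1 .
\]
Since $(2n)^{1/b}\le C$, it follows that $[\min(1,\|R_s\|_\op)]_b\le C\sqrt{b/s}$. Now put
\[
L_s=(\bar A+s)^{-1}-(A+s)^{-1}=(\bar A+s)^{-1/2}\{I-(I+R_s)^{-1}\}(\bar A+s)^{-1/2}.
\]
The first expression shows that $\|L_s\|_\op\le\min(1/s,\,n/s^2)$. The second shows that $\|L_s\|_\op\le2\|R_s\|_\op/s$ when $\|R_s\|_\op\le1/2$. Therefore $[\|L_s\|_\op]_b\le C\sqrt b\,s^{-3/2}$. Finally,
\[
A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty s^{1/2}L_s\,ds .
\]
The ranges $s<1$ and $s>n^2$ each contribute at most 2 to the norm of the integral. By Minkowski's inequality, the remaining range contributes at most $C\sqrt b\log n$ to its $L^b$ norm. This proves (\ref{ROOT}).

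\head{STEP 2.} Suppose that assumption (A) holds with $B=1$, and let $w_1,\dots,w_n\in\R^n$ satisfy $|w_i|\le1$. Write $\ell=\ell_n$. We construct a coupling such that, for every linear map $U$ into a normed space,
\begin{equation}\label{ENG}
\Big[\Big\|\sum_i\xi_iUw_i-\sum_i\sigma_i\gamma_iUw_i\Big\|\Big]_\ell\le C\ell^{5/2}E\|U\gamma\| .
\end{equation}
Theorem \ref{T2}(i) follows from this and (\ref{FAC}), on replacing $w_i$ by zero for $i\notin S$.

Let $\beta=(\beta_1,\dots,\beta_n)$ be a standard Brownian motion. By Skorokhod's embedding we may take $\xi_i=\beta_i(\tau_i)$, where $\tau_i$ is the exit time of $\beta_i$ from a subinterval of $[-1,1]$ that is chosen independently at time zero. The $\tau_i$ are independent, and $E\tau_i=\sigma_i^2$. The exit time $\tau$ from $[-1,1]$ satisfies $Ee^\tau=1/\cos\sqrt2<7$, so $P\{\tau_i>t\}\le7e^{-t}$.

Let $W_t$ be the matrix with columns $\mathbb I_{\{\tau_i\ge t\}}w_i$. Put $A_t=W_tW_t^{\top}$ and $\bar A_t=EA_t$. The matrix $W_t$ has finitely many possible values. For each of them fix an orthogonal matrix $O_t$ with $W_t=A_t^{1/2}O_t$. Then $O_t$ is predictable, and $\widetilde\beta=\int O_t\,d\beta$ is a standard Brownian motion by L\'evy's theorem. We have
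\[
\sum_i\xi_iw_i=\int_0^\infty A_t^{1/2}\,d\widetilde\beta_t .
\]
The vector $\int_0^\infty\bar A_t^{1/2}d\widetilde\beta_t$ is centered normal with covariance $\int_0^\infty\bar A_t\,dt=\sum_i\sigma_i^2w_iw_i^\top$, so it can serve as $\sum_i\sigma_i\gamma_iw_i$. The difference of the two vectors is
\[
M=\int_0^\infty J_t\,d\widetilde\beta_t,\qquad J_t=A_t^{1/2}-\bar A_t^{1/2}.
\]

Put $\Gamma^2=\int_0^\infty\|J_t\|_\op^2\,dt$ and $t_0=\log(7n)$. For $t\le t_0$, (\ref{ROOT}) gives $[\|J_t\|_\op^2]_{2\ell}\le C\ell^3$. For $t>t_0$, let $\mu_t=7ne^{-t}<1$, and let $N_t$ be the number of indices with $\tau_i\ge t$. Then $\|J_t\|_\op^2\le N_t+\mu_t$ and $P\{N_t\ge k\}\le\mu_t^k/k!$. Hence $[\|J_t\|_\op^2]_{2\ell}\le C\ell\,\mu_t^{1/(2\ell)}$, and the integral of this bound over $t>t_0$ is at most $C\ell^2$. By Minkowski's inequality,
\begin{equation}\label{GAM}
[\Gamma]_{4\ell}\le\kappa_0:=C\ell^2 .
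\end{equation}

For $\kappa>0$, stop the integral defining $M$ when $\int\|J_t\|_\op^2dt$ reaches $\kappa^2$, and call the result $M^\kappa$. Its matrix quadratic variation $Q$ satisfies $Q\preceq\kappa^2I$. Let $\gamma'$ be an independent standard normal vector, and put $\zeta=M^\kappa+(\kappa^2I-Q)^{1/2}\gamma'$. By Novikov's criterion, for every $\theta\in\R^n$,
\[
Ee^{\theta^\top\zeta}=e^{\kappa^2|\theta|^2/2}\,E\exp\big(\theta^\top M^\kappa-\tfrac12\theta^\top Q\theta\big)=e^{\kappa^2|\theta|^2/2}.
\]
Thus $\zeta$ has the law of $\kappa\gamma$. Averaging over $\gamma'$ and using Jensen's inequality gives $[\|UM^\kappa\|]_{2\ell}\le\kappa[\|U\gamma\|]_{2\ell}$.

On the event $\{\Gamma<\kappa\}$ we have $M=M^\kappa$. Put $\kappa_j=2^j\kappa_0$, and split according to the first $j\ge0$ with $\Gamma<\kappa_j$. By (\ref{GAM}), $P\{\Gamma\ge\kappa_{j-1}\}\le2^{-4\ell(j-1)}$ for $j\ge1$. The Cauchy--Schwarz inequality now gives
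\[
E\|UM\|^\ell\le\big[\|U\gamma\|\big]_{2\ell}^\ell\Big(\kappa_0^\ell+\sum_{j\ge1}\kappa_j^\ell\,2^{-2\ell(j-1)}\Big)\le\Big(4\kappa_0\big[\|U\gamma\|\big]_{2\ell}\Big)^\ell .
\]
Together with (\ref{GAU}), this proves (\ref{ENG}).

\head{STEP 3.} Suppose that the $v_i$ are not all zero. Let $S$ attain the maximum in $\vl(v)$, and put $k=|S|$ and $\mathcal B=\vl(v)\mathcal B_S$. We claim that for every $\delta>0$ there is a finite set $\mathcal Z\subset\R^S$ such that
\begin{equation}\label{COV}
\log|\mathcal Z|\le2k\delta^2,\qquad\sup_{x\in\delta^5\mathcal B}\ \min_{z\in\mathcal Z}\ \max_{i\in S}|x_i-z_i|\le\delta .
\end{equation}
The convex body $\mathcal B$ has volume one. By the maximality of $S$, its section by any coordinate subspace has volume at least one. The inequality of Rogers and Shephard (1958) states that, for a $j$-dimensional subspace $F$ with orthogonal projection $\Pi_F$,
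\[
\vol_j(\Pi_F\mathcal B)\,\vol_{k-j}(\mathcal B\cap F^\perp)\le\binom kj\vol_k(\mathcal B).
\]
Hence every $j$-dimensional coordinate projection of $\mathcal B$ has volume at most $\binom kj$. Adding the $k$ edges of a cube one at a time, and summing over coordinate subspaces $F$, we obtain
\begin{align*}
\vol\big(\epsilon\mathcal B+[0,\delta]^k\big)&=\sum_F\epsilon^{\dim F}\delta^{k-\dim F}\vol(\Pi_F\mathcal B)\\
&\le\sum_{j=0}^k\binom kj^2\epsilon^j\delta^{k-j}\le\big(\sqrt\epsilon+\sqrt\delta\big)^{2k}.
\end{align*}
Take $\epsilon=\delta^5$. By averaging over translations, some translate of the lattice $\delta\mathbb Z^k$ has at most $(1+\delta^2)^{2k}$ points in $\epsilon\mathcal B+[0,\delta]^k$. Let $\mathcal Z$ be the set of these points. For every $x\in\epsilon\mathcal B$ the cube $x+[0,\delta]^k$ contains one of them, which proves (\ref{COV}).

\head{STEP 4.} We prove Theorem \ref{T2}(ii). We may assume that $\sigma=1$ and that the $v_i$ are not all zero.

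Consider the set of all convolutions of $N(0,1)$ with a probability measure. It is convex. It is weakly closed, because tightness of the convolutions implies tightness of the mixing measures. It does not contain the law of $\xi_1$, because a convolution with variance one has a degenerate mixing measure and is normal. Bounded Lipschitz functions generate the weak topology on probability measures. By the Hahn--Banach theorem there are therefore a Lipschitz function $\chi$ with $|\chi|\le1$ and a number $a>0$ such that
\begin{equation}\label{SEP}
E\chi(\xi_1)\ge a+\sup_{z\in\R}E\chi(\gamma_1+z).
\end{equation}
Let $L$ be the Lipschitz constant of $\chi$. Put $\delta=a/(4+2L)$, and take $S$ and $\mathcal Z$ from Step 3.

The $v_i$, $i\in S$, are linearly independent. A coupling of $Z_S$ and $G_S$ is therefore a coupling of $(\xi_i)_{i\in S}$ and $(\gamma_i)_{i\in S}$. Let $\mathcal E$ be the event $\|Z_S-G_S\|\le\delta^5\vl(v)$. On $\mathcal E$ the vector $(\xi_i-\gamma_i)_{i\in S}$ belongs to $\delta^5\mathcal B$. By (\ref{COV}),
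\[
\sum_{i\in S}\chi(\xi_i)\le\max_{z\in\mathcal Z}\sum_{i\in S}\chi(\gamma_i+z_i)+kL\delta+2k\,\mathbb I_{\mathcal E^c}.
\]
For each $z$, Hoeffding's lemma shows that the sum on the right, once centered, is sub-Gaussian with variance parameter $k$. The expected maximum of the centered sums is thus at most $(2k\log|\mathcal Z|)^{1/2}\le2k\delta$. Taking expectations and using (\ref{SEP}), we find
\[
a\le(2+L)\delta+2P(\mathcal E^c)=a/2+2P(\mathcal E^c).
\]
So $P(\mathcal E^c)\ge a/4$. Since $\vl(v)\ge c\hd(v)/\ell_n$ by (\ref{VOL}), the assertion follows.

\head{STEP 5.} We prove Corollary \ref{C1}, conditionally on the pairs $(X_i,\Delta_i)$ and on $\widetilde m$. Take the factorization (\ref{FAC}) and put $A=\sum_{i\in S}\{Y_i-\widetilde m(X_i)\}^2w_iw_i^\top$. The summands are independent with norm at most 4, and $\bar A=\sum_{i\in S}\widetilde\sigma_i^2w_iw_i^\top$. The numbers $\widehat c$ and $c^\circ(\cdot)$ are quantiles of $\|UA^{1/2}\gamma\|$ and $\|U\bar A^{1/2}\gamma\|$, respectively.

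By (\ref{ROOT}) and Markov's inequality, $\|A^{1/2}-\bar A^{1/2}\|_\op\le C\ell_n^{3/2}$ outside an event of probability $1/n$. When this bound holds, (\ref{GAU}) with $b=\ell_n$ shows that the two norms differ by more than $\eta$ with $\gamma$-probability at most $1/n$. It follows that
\[
c^\circ(1-\alpha-1/n)-\eta\ \le\ \widehat c\ \le\ c^\circ(1-\alpha+1/n)+\eta .
\]
Next, $\widetilde\sigma_i^2\ge\sigma_0^2(X_i)$, so Anderson's inequality gives $P\{\|G_S\|\le c^\circ(u)\}\ge u$ for $0<u<1$. By Theorem \ref{T2}(i),
\[
P\{\|Z_S\|\le c^\circ(1-\alpha-1/n)+\eta\}\ge1-\alpha-2/n .
\]
Since $Z_S=(\widehat m_n-\overline m_n)/s$, the last two displays prove the corollary.

\head{STEP 6.} We prove Theorem \ref{T3}(i). It is enough to treat finite classes. Indeed, let finite classes $\F_j$ increase to $\F$. A coupling on $\F_j$ extends to one on $\F$, and the couplings of two given laws on $\R^\F$ form a weakly compact set. If $E\max_{\F_j}|\alpha_n-G|$ is bounded by a fixed number under the $j$th coupling, then every limit point satisfies the same bound on each $\F_j$. By monotone convergence it satisfies the bound on $\F$.

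So let $\F$ be finite. Put $V_i=Y_i^*v(X_i)$, with covariance matrix $\Sigma$, and define
\[
\rho_N=\frac{\ell_N^5}{\sqrt N}\,E\hd(V_1,\dots,V_N),\qquad
H_i=\frac{V_{2i-1}-V_{2i}}{\sqrt2},\qquad
\widehat\Sigma_N=\frac1N\sum_{i=1}^NH_iH_i^\top .
\]
Write $\nu_\Sigma$ for the centered normal law with covariance $\Sigma$. We first show that
\begin{equation}\label{HALF}
E\,\W\big(\nu_{\widehat\Sigma_N},\nu_{\widehat\Sigma_{2N}}\big)\le C\rho_{4N}.
\end{equation}
From each pair $(H_i,H_{N+i})$, $i\le N$, delete one member at random, and form the second moment matrix of the $N$ members that remain. By exchangeability, its joint law with $\widehat\Sigma_{2N}$ is that of $(\widehat\Sigma_N,\widehat\Sigma_{2N})$.

Condition on $V_1,\dots,V_{4N}$ and apply (\ref{FAC}) to these vectors. Then $H_i=Uw_i'$ with $|w_i'|\le\sqrt2$. The two matrices are $UAU^\top/N$ and $U\bar AU^\top/N$, where $A$ is a sum of $N$ independent positive semidefinite matrices of norm at most 2, and $\bar A$ is its mean over the deletions. Couple the two normal laws by $UA^{1/2}\gamma/\sqrt N$ and $U\bar A^{1/2}\gamma/\sqrt N$. By (\ref{GAU}), (\ref{ROOT}) and (\ref{FAC}), their distance, averaged over the deletions, is at most $C\ell_{4N}^4\hd(V_1,\dots,V_{4N})/\sqrt N$. Integrating this inequality proves (\ref{HALF}).

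Since $\widehat\Sigma_N\to\Sigma$ almost surely, the triangle inequality and (\ref{HALF}) give
\[
E\,\W(\nu_{\widehat\Sigma_N},\nu_\Sigma)\le C\sum_{j\ge2}\rho_{2^jN}.
\]
Let $e_i$ be independent random signs, and put $\alpha_N'=N^{-1/2}\sum_{i\le N}e_iH_i$. Given $V_1,\dots,V_{2N}$, we can apply (\ref{FAC}) and (\ref{ENG}) to compare $\alpha_N'$ with $\nu_{\widehat\Sigma_N}$. The expected cost is at most $C\rho_{2N}$. Consequently
\begin{equation}\label{BN}
b_N:=E\,\W\big(\mathcal L(\alpha_N'|V_1,\dots,V_{2N}),\,\nu_\Sigma\big)\le C\sum_{j\ge1}\rho_{2^jN}.
\end{equation}

Now retain $V_{2i-1}$ if $e_i=1$ and $V_{2i}$ if $e_i=-1$. The retained vectors form an iid sample of size $N$, and their centered, normalized sum is $(\alpha_{2N}+\alpha_N')/\sqrt2$. This vector therefore has the law of $\alpha_N$. Put $a_N=\W(\alpha_N,G)$, and let $\psi$ be 1-Lipschitz for $\|\cdot\|$. In $E\psi((\alpha_{2N}+\alpha_N')/\sqrt2)$, first condition on the $V_i$ and replace $\alpha_N'$ by an independent copy of $G$. This changes the expectation by at most $b_N/\sqrt2$. Then replace $\alpha_{2N}$ by a second independent copy of $G$, which changes it by at most $a_{2N}/\sqrt2$. The result is $E\psi(G)$. By Kantorovich--Rubinstein duality,
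\[
a_N\le(a_{2N}+b_N)/\sqrt2 .
\]
The sequence $a_N$ is bounded because $\F$ is finite. Iterating and using (\ref{BN}), we get
\[
a_n\le\sum_{j\ge0}2^{-(j+1)/2}b_{2^jn}\le C\sum_{j\ge1}\rho_{2^jn},
\]
which is (\ref{LAW}).

\head{STEP 7.} We prove Theorem \ref{T3}(ii). Let $|S|=k$. Multiplying each $v(X_i)$ by $Y_i^*$ multiplies $\vol(\mathcal B_S)^{-1/k}$ by $\prod_{i\in S}|Y_i^*|^{1/k}$. For $q<\infty$ this product is at most $(k^{-1}\sum_{i\le N}|Y_i^*|^q)^{1/q}$. Using both sides of (\ref{VOL}), we obtain
\[
\hd(V_1,\dots,V_N)\le C\ell_N\,D_{N,q}\Big(\frac1N\sum_{i\le N}|Y_i^*|^q\Big)^{1/q}.
\]
The last factor has mean at most one, and for $q=\infty$ it can be omitted. The upper bound in (\ref{TWO}) now follows from (\ref{LAW}).

For the lower bound, let $k_0$ attain the maximum in $D_{n,q}$. By (\ref{VOL}) there are points $x_1,\dots,x_k$, with $k\le k_0$, whose vectors $v_i=v(x_i)$ satisfy
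\[
\omega:=\vol(\mathcal B_S)^{-1/k}\ge cD_{k_0}/\ell_n>0,\qquad S=\{1,\dots,k\}.
\]
Let $X$ be uniform on these points. Independently of $X$, let $P\{\Delta=1\}=k/n$, and let $Y=\pm y$ with equal probabilities, where $y=(n/k)^{1/q}$. Then $Y^*=\Delta Y$ satisfies the moment condition, and
\[
\sqrt n\,\alpha_n=y\sum_{i\le k}z_iv_i,\qquad \sqrt n\,G=y\sum_{i\le k}\gamma_iv_i .
\]
Here the $z_i$ are uncorrelated integer-valued variables with variance one, and $E|z_i|\le1$.

With probability at least $3/4$, the vector $z$ lies in the set of integer points with $\sum_i|z_i|\le4k$. This set has at most $2^k\binom{5k}k\le2^{6k}$ elements. The density of $(\gamma_1,\dots,\gamma_k)$ is at most one, and $(\omega/256)\mathcal B_S$ has volume $2^{-8k}$. So the probability that $(\gamma_1,\dots,\gamma_k)$ lies in a translate of $(\omega/256)\mathcal B_S$ by one of these integer points is at most $1/4$. Under every coupling, therefore,
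\[
P\{\sqrt n\,\|\alpha_n-G\|>y\omega/256\}\ge1/2 .
\]
Since $y\omega\ge cD_{n,q}/\ell_n$, the lower bound follows.

\head{STEP 8.} We prove Theorem \ref{T4}. For (i), take $k$ points for which $\mathcal B_S$ has finite volume, where $|S|=k$. The polar body $\mathcal B_S^\circ$ is the closure of the restriction of the convex hull of $\F\cup(-\F)$ to these points. With $\epsilon=(A/k)^{1/s}$, it is covered by at most $e^k$ Euclidean balls of radius $\epsilon\sqrt k$. Hence $\vol(\mathcal B_S^\circ)^{1/k}\le C\epsilon$. The inequality of Bourgain and Milman (1987), $\vol(\mathcal B_S)\vol(\mathcal B_S^\circ)\ge(c/k)^k$, then gives
\[
\vol(\mathcal B_S)^{-1/k}\le CA^{1/s}k^{1-1/s}.
\]
The bound on $D_k$ follows from (\ref{VOL}). It implies that $D_{N,q}\le C'\ell_NN^{\max(1-1/s,\,1/q)}$. This exponent is less than $1/2$, and summing the series in (\ref{TWO}) completes the proof of (i).

For (iii), say that the hull $\epsilon$-shatters $x_1,\dots,x_k$ if there are levels $t_1,\dots,t_k$ with the following property. For every $I\subset\{1,\dots,k\}$, some member of the hull is at least $t_i+\epsilon$ at $x_i$ for $i\in I$, and at most $t_i$ at $x_i$ for $i\notin I$. Subtracting the members that correspond to complementary sets shows that
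\begin{equation}\label{SHA}
\Big\|\sum_{i\le k}z_iv(x_i)\Big\|\ge\frac\epsilon2\sum_{i\le k}|z_i|,\qquad z\in\R^k.
\end{equation}
Suppose that $k\ge2$ points are $\epsilon$-shattered. Take $n=k$, and let $X$ be uniform on these points. Then
\[
\sqrt k\,\alpha_k=\sum_{i\le k}z_iv(x_i),\qquad z_i=\sum_{j\le k}Y_j^*\,\mathbb I_{\{X_j=x_i\}}-EY^* .
\]
Each $z_i$ has an atom of mass at least $(1-1/k)^k\ge1/4$. The corresponding coefficient of $\sqrt k\,G$ is normal with variance $E(Y^*)^2-(EY^*)^2/k\ge E(Y^*)^2/2$. Under any coupling the two coefficients thus differ in mean by at least a positive constant $c'$, which depends only on $E(Y^*)^2$. By (\ref{SHA}), $\W(\alpha_k,G)\ge c'\epsilon\sqrt k/2$.

A uniform rate $O(n^{-a})$ therefore forces the largest size $k(\epsilon)$ of an $\epsilon$-shattered set to be $O(\epsilon^{-1/(a+1/2)})$. Theorem 1 of Mendelson and Vershynin (2003) states that, for classes bounded by one,
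\[
\log\mathsf N(\epsilon)\le C\,k(c\epsilon)\log(2/\epsilon),\qquad0<\epsilon<1 .
\]
Hence $r\le1/(a+1/2)$, which proves (iii).

Finally, suppose that $\mathcal R_{n,q}=O(n^{-a})$ with $a>0$. Part (iii) with $Y^*=1$ gives $a\le1/r-1/2$, and in particular $r<2$. Since $D_{n,q}\ge n^{1/q}D_1$ and $D_1>0$, (\ref{TWO}) gives $a\le1/2-1/q$. Conversely, if $r<2$, then (i) applies for every $s\in(r,2)$. Letting $s$ decrease to $r$ proves (\ref{EXP}) and completes the proof of (ii).

\hfill$\Box$

\vspace{8mm}
\noindent{\Large\bf References}
\vspace{2mm}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Alexander, R.: Geometric methods in the study of irregularities of distribution. Combinatorica 10, 115-136 (1990)

Al-Sharadqah, A., Mojirsheibani, M.: A simple approach to construct confidence bands for a regression function with incomplete data. arXiv:1812.03150 (2018)

B\'artfai, P.: Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. Studia Sci. Math. Hungar. 1, 161-168 (1966)

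Beck, J.: Lower bounds on the approximation of the multivariate empirical process. Z. Wahrsch. Verw. Gebiete 70, 289-306 (1985)

Berthet, P., Mason, D.M.: Revisiting two strong approximation results of Dudley and Philipp. In: High Dimensional Probability, IMS Lecture Notes Monogr. Ser. 51, 155-172 (2006)

Bickel, P.J., Rosenblatt, M.: On some global measures of the deviations of density function estimates. Ann. Statist. 1, 1071-1095 (1973)

Bourgain, J., Milman, V.D.: New volume ratio properties for convex symmetric bodies in $\R^n$. Invent. Math. 88, 319-340 (1987)

Bronshtein, E.M.: $\varepsilon$-entropy of convex sets and functions. Siberian Math. J. 17, 393-398 (1976)

Cattaneo, M.D., Masini, R.P., Underwood, W.G.: Higher-order Yurinskii coupling. arXiv:2611.41795 (2026)

Cattaneo, M.D., Yu, R.R.: Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191 (2024)

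Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian approximation of suprema of empirical processes. Ann. Statist. 42, 1564-1597 (2014)

Dadush, D., Nikolov, A., Talwar, K., Tomczak-Jaegermann, N.: Balancing vectors in any norm. In: Proc. 59th IEEE Symposium on Foundations of Computer Science, 1-10 (2018)

Dudley, R.M., Philipp, W.: Invariance principles for sums of Banach space valued random elements and empirical processes. Z. Wahrsch. Verw. Gebiete 62, 509-552 (1983)

Eldan, R., Lehec, J.: Bounding the norm of a log-concave vector via thin-shell estimates. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, 107-122 (2014)

Eldan, R., Mikulincer, D., Zhai, A.: The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab. 48, 2494-2524 (2020)

H\"ardle, W.: Asymptotic maximal deviation of M-smoothers. J. Multivariate Anal. 29, 163-179 (1989)

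Johnston, G.J.: Probabilities of maximal deviations for nonparametric regression function estimates. J. Multivariate Anal. 12, 402-414 (1982)

Koltchinskii, V.I.: Koml\'os--Major--Tusn\'ady approximation for the general empirical process and Haar expansions of classes of functions. J. Theoret. Probab. 7, 73-118 (1994)

Koml\'os, J., Major, P., Tusn\'ady, G.: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete 32, 111-131 (1975)

Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)

Liero, H.: On the maximal deviation of the kernel regression function estimate. Series Statistics 13, 171-182 (1982)

Massart, P.: Strong approximation for multivariate empirical and related processes, via KMT constructions. Ann. Probab. 17, 266-291 (1989)

Matou\v{s}ek, J.: Geometric Discrepancy. Springer, Berlin (1999)

Mendelson, S.: Discrepancy, chaining and subgaussian processes. Ann. Probab. 39, 985-1026 (2011)

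Mendelson, S., Vershynin, R.: Entropy and the combinatorial dimension. Invent. Math. 152, 37-55 (2003)

Rio, E.: Local invariance principles and their application to density estimation. Probab. Theory Related Fields 98, 21-45 (1994)

Rogers, C.A., Shephard, G.C.: Convex bodies associated with a given convex body. J. London Math. Soc. 33, 270-281 (1958)

Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389-434 (2012)

Tusn\'ady, G.: A remark on the approximation of the sample DF in the multidimensional case. Period. Math. Hungar. 8, 53-55 (1977)

van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)

}
\end{document}
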